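# Counting Instead of Mapping: A Short Analysis of Randomized Greedy for Submodular Maximization with a $k$-System Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Many selection problems ask for the maximum of a non-negative submodular function over a $k$-system. Han et al. (2021) showed that their RandomMultiGreedy algorithm approximates this maximum within a factor of $(1+\sqrt k)^2$. Their proof classifies the optimal elements, maps them into the candidate solutions, and regroups the resulting charges. We replace these three steps with one application of the definition of a $k$-system at each threshold, followed by an integration. This gives a short, self-contained proof of their theorem for all parameter values, and of its nearly-linear-time version. The same argument shows that a single candidate solution is enough, and it improves their ratio in the adaptive setting from $(1+\sqrt{k+1})^2$ to $(1+\sqrt k)^2$.

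## 1. Introduction

Submodular functions model diminishing returns in tasks such as summarizing data and seeding a social network. The constraints in these tasks often form a $k$-system, a class that includes matchings and intersections of $k$ matroids. This leads to the problem

$$\max\{f(S): S\in\mathcal I\},\tag{1}$$

where $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ is submodular, possibly non-monotone, and $(\mathcal N,\mathcal I)$ is a $k$-system.

The RandomMultiGreedy algorithm of Han et al. (2021; see also Cui et al., 2021) grows $\ell$ disjoint solutions and accepts each greedy choice with probability $p$. Their main theorem bounds its approximation ratio by

$$\frac{\ell\,(k+\ell/p-1)}{\ell-p}\qquad\text{for all }\ell\ge2\text{ and }p\in(0,1].$$

Most of their proof is spent on the interaction between different solutions. We show that this interaction need not be tracked. Our contributions are as follows.

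- We prove the same bound for the same algorithm (Theorem 1). The combinatorial part is one counting inequality about one solution.
- We recover both of their nearly-linear-time guarantees from that inequality (Theorem 2).
- Our proof only needs $p/\ell\le1/2$, so it allows $\ell=1$. As a result, their adaptive policy also achieves the ratio $(1+\sqrt k)^2$ (Theorem 3).

We do not treat their separate parallel algorithm, BatchedRandomGreedy. Proofs omitted from the main text are in the appendices. The complete proof of Theorem 1 consists of the calculation (7) and Appendices A.1 and A.2.

## 2. Related Work

**Non-Adaptive Algorithms:** Greedy is a $k$-approximation for linear objectives (Jenkyns, 1976; Korte & Hausmann, 1978) and a $(k+1)$-approximation for monotone submodular objectives (Fisher et al., 1978; Calinescu et al., 2011). For non-monotone objectives, Gupta et al. (2010) ran greedy repeatedly. Feldman et al. (2017) introduced SampleGreedy, which runs greedy once on a random sample, and analyzed it for the narrower class of $k$-extendible systems. Han et al. (2020) and Feldman et al. (2020) grew several solutions simultaneously, and the latter obtained the ratio $(1+\sqrt{k+2})^2$ for $k$-systems. RandomMultiGreedy combines simultaneous growth with sampling. A recent preprint of Aggarwal (2026) reports the ratio $k+(1+o(1))\log k$, which is better for large $k$, using a different and considerably more involved algorithm.

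**Proof Techniques:** The closest analyses are those of Han et al. (2021) and Feldman et al. (2020). The former builds a $k$-to-one mapping in the manner of Calinescu et al. (2011). The latter covers $p=1$, with a weaker bound, and constructs a set of surviving optimal elements for every iteration and every solution. Table 1 compares our proof with the former.

| Step | Han et al. (2021) | This work |
|---|---|---|
| Classifying optimal elements | five families of sets, four of them indexed by pairs of solutions | two level sets |
| Using the $k$-system | a mapping built by an auxiliary algorithm and verified by induction | the definition, once per threshold |
| Combining the solutions | case analysis and a cyclic regrouping of charges | a uniformly random index |
| Parameters covered | $\ell\ge2$ | $\ell\ge2p$ |

*Table 1. Two proofs of the ratio of RandomMultiGreedy.*

Our tools are classical. Comparing each greedy prefix with the optimum and summing over weight levels is the argument of Jenkyns and of Korte and Hausmann, and Fisher et al. use a related prefix count. Deferred coin tosses and the sampling lemma of Buchbinder et al. (2014) are used as in Feldman et al. (2017) and Han et al. (2021). Viewing simultaneous solutions as a distribution comes from Feldman et al. (2020). Han et al. (2021) also count the selected optimal elements against the budget $k$. What we add is the single-solution inequality of Lemma 1, which removes the remaining bookkeeping.

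**Adaptive Algorithms:** Adaptive submodularity is due to Golovin & Krause (2011). For non-monotone objectives over $k$-systems, Han et al. (2021) proved the ratio $(1+\sqrt{k+1})^2$ under the further assumption of pointwise submodularity. Tang (2021) obtained $2k+4$ without that assumption. We use the same assumptions as Han et al.

## 3. Preliminaries and Notations

Let $|\mathcal N|=n$, and let $\mathcal I\subseteq2^{\mathcal N}$ be non-empty and closed under taking subsets. Its members are called *independent*, and $r$ denotes their maximum size. A *base* of $Y\subseteq\mathcal N$ is an inclusion-maximal independent subset of $Y$.

**Definition 1 ($k$-system).** For $k\ge1$, the pair $(\mathcal N,\mathcal I)$ is a $k$-system if $|X|\le k|B|$ whenever $B$ is a base of a set $Y$ and $X\subseteq Y$ is independent.

This agrees with the usual definition comparing two bases, because $X$ extends to a base of $Y$.

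Write $f(u\mid S)=f(S\cup\{u\})-f(S)$. Submodularity means that $f(u\mid S)\ge f(u\mid T)$ whenever $S\subseteq T$ and $u\notin T$. Fix an optimal solution $O$ of Problem (1). Adding its elements to a set $S$ one at a time gives

$$f(O\cup S)\le f(S)+\sum_{u\in O\setminus S}f(u\mid S).\tag{2}$$

Time complexity is the number of value and independence queries.

## 4. A Short Analysis under the Non-Adaptive Setting

Algorithm 1 restates RandomMultiGreedy. It keeps candidate solutions $S_1,\dots,S_\ell$ and the set $U$ of elements considered so far. The *gain* of a pair $(u,i)$ is $f(u\mid S_i)$. The pair is *available* if $u\notin U$ and $S_i\cup\{u\}\in\mathcal I$.

> **Algorithm 1:** RandomMultiGreedy$(\ell,p)$ (Han et al., 2021)
>
> **Initialize:** $S_1,\dots,S_\ell,U\gets\emptyset$
>
> 1. **while** some available pair has positive gain **do**
> 2. &emsp;choose an available pair $(u,i)$ of maximum gain
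> 3. &emsp;add $u$ to $U$, and with probability $p$ also add it to $S_i$
> 4. **return** a set $S^*\in\{S_1,\dots,S_\ell\}$ of maximum value

Since all the sets only grow, every run has the following property.

> **(M)** An unavailable pair stays unavailable, and the gain of $(u,i)$ never increases while $u\notin S_i$.

If $u$ is considered at some step, let $\delta(u)>0$ be the largest gain of an available pair at the start of that step. Otherwise let $\delta(u)=0$. Write $\delta(X)=\sum_{u\in X}\delta(u)$. By the greedy rule, the final solutions satisfy

$$\delta(S_i)=f(S_i)-f(\emptyset)\le f(S_i).\tag{3}$$

Our first lemma bounds the sum in (2).

**Lemma 1.** *In every run, each final solution $S\in\{S_1,\dots,S_\ell\}$ satisfies*

$$\sum_{u\in O\setminus S}f(u\mid S)\le k\,\delta(S)-\delta(O\cap S)+\delta(O\setminus S).\tag{4}$$

The idea is to pause the run once no available gain exceeds a threshold $\tau$. An optimal element whose gain still exceeds $\tau$ has either been considered already or is blocked by the constraint. The first kind gives the last term of (4). Definition 1 bounds the number of the second kind, which gives the other two terms.

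Next we choose the solution at random. A considered element then ends up in it with probability exactly $p/\ell$, which has two consequences.

**Lemma 2.** *Let $q=p/\ell$ and $S=S_J$, where $J$ is uniform on $\{1,\dots,\ell\}$ and independent of the run. Then*

$$\mathbb E[\delta(O\setminus S)]=\Big(\frac1q-1\Big)\,\mathbb E[\delta(O\cap S)],\tag{5}$$

$$\mathbb E[f(O\cup S)]\ge(1-q)f(O).\tag{6}$$

Suppose that $q\le1/2$, which is automatic when $\ell\ge2$. Applying (6), (2), (4) and (5) in this order gives the first line below:

$$\begin{aligned}(1-q)f(O)&\le\mathbb E\Big[f(S)+k\,\delta(S)+\Big(\frac1q-2\Big)\delta(O\cap S)\Big]\\&\le\Big(k+\frac1q-1\Big)\,\mathbb E[f(S)].\end{aligned}\tag{7}$$

The second line uses $1/q-2\ge0$ and $\delta(O\cap S)\le\delta(S)\le f(S)$. Since $f(S)\le f(S^*)$, we have proved the main theorem.

**Theorem 1.** *Let $\ell\ge2$ and $p\in(0,1]$, or let $\ell=1$ and $p\in(0,1/2]$. The output of RandomMultiGreedy$(\ell,p)$ satisfies*

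$$f(O)\le\frac{\ell\,(k+\ell/p-1)}{\ell-p}\;\mathbb E[f(S^*)].$$

**Discussion of Theorem 1:** The case $\ell\ge2$ is Theorem 1 of Han et al. (2021). The algorithm takes $\mathcal O(\ell nr)$ time, since the pairs with index $i$ need new queries only when $S_i$ changes. The ratio equals $\frac{k}{1-q}+\frac1q$, so it depends on $\ell$ and $p$ only through $q$. Three settings are of interest.

- Taking $\ell=2$ and $p=2/(1+\sqrt k)$ gives $(1+\sqrt k)^2$.
- Taking $\ell=\lceil\sqrt k\rceil+1$ and $p=1$ gives a deterministic algorithm with ratio $k+\frac{k}{\ell-1}+\ell\le k+\sqrt k+\lceil\sqrt k\rceil+1$.
- Taking $\ell=1$ and $p=1/(1+\sqrt k)$ again gives $(1+\sqrt k)^2$. If the coins are tossed in advance and ties follow a fixed order, this is SampleGreedy with sampling rate $p$.

### 4.1. Acceleration

Neither lemma uses the fact that Line 2 chooses a best pair, which enters only through (3). We may therefore choose pairs by the decreasing thresholds of Badanidiyuru & Vondrák (2014), in place of the lazy evaluation used by Han et al. This loses a factor of $1+\epsilon$, for any $\epsilon\in(0,1/2]$, and yields their Theorem 2.

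**Theorem 2.** *Problem (1) admits*

1. *a randomized $(1+\epsilon)(1+\sqrt k)^2$-approximation in $\mathcal O(\frac n\epsilon\log\frac r\epsilon)$ time;*
2. *a deterministic $(1+\epsilon)(k+\sqrt k+\lceil\sqrt k\rceil+1)$-approximation in $\mathcal O(\frac{\sqrt k\,n}\epsilon\log\frac r\epsilon)$ time.*

**Remark:** These algorithms do not need to know $r$.

## 5. Adaptive Optimization

In the adaptive setting, a random *realization* $\Phi$ with known distribution assigns a state to each element. A policy sees the state of an element after selecting it. The utility of a set $S$ is $f(S,\Phi)\ge0$, and $f_{\rm avg}(\pi)$ is the expected utility of the set selected by a policy $\pi$. Let $\pi_{\rm opt}$ be a best policy among those that always select an independent set.

If $\psi$ records the observed states of a set $S$, define

$$\Delta(u\mid\psi)=\mathbb E\big[f(S\cup\{u\},\Phi)-f(S,\Phi)\ \big|\ \Phi\text{ agrees with }\psi\big].$$

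We make the two assumptions of Han et al. (2021).

- *Adaptive submodularity:* $\Delta(u\mid\psi)\ge\Delta(u\mid\psi')$ whenever $\psi'$ extends $\psi$ and $u$ is not observed in $\psi'$.
- *Pointwise submodularity:* $f(\cdot,\phi)$ is submodular for every realization $\phi$ of positive probability.

Their policy AdaptRandomGreedy$(p)$, denoted by $\pi_{\mathcal A}$, is Algorithm 1 with $\ell=1$ and gains $\Delta(u\mid\psi)$, where $\psi$ is the current observation. These gains satisfy (M), so the same count applies.

**Theorem 3.** *For every $p\in(0,1)$,*

$$f_{\rm avg}(\pi_{\rm opt})\le\frac{k+\max\{1,\,1/p-1\}}{1-p}\;f_{\rm avg}(\pi_{\mathcal A}).$$

*For $p=1/(1+\sqrt k)$, the ratio is $(1+\sqrt k)^2$.*

**Remark:** For every $p\in(0,1)$, this is smaller than the ratio $(k+1/p)/(1-p)$ in Theorem 4 of Han et al. (2021).

## 6. Conclusion

The guarantee of RandomMultiGreedy follows from counting blocked optimal elements at each threshold, for one candidate solution at a time. The other candidates matter only through the probability $p/\ell$. The same count handles the exact, accelerated and adaptive algorithms.

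## References

Aggarwal, V. Submodular maximization over $p$-systems in one random pass. arXiv:2612.12415, 2026.

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, pp. 1497–1514, 2014.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. In *SODA*, pp. 1433–1452, 2014.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6):1740–1766, 2011.

Cui, S., Han, K., Zhu, T., Tang, J., Wu, B., and Huang, H. Randomized algorithms for submodular function maximization with a $k$-system constraint. In *ICML*, pp. 2222–2232, 2021.

Feldman, M., Harshaw, C., and Karbasi, A. Greed is good: Near-optimal submodular maximization via greedy optimization. In *COLT*, pp. 758–784, 2017.

Feldman, M., Harshaw, C., and Karbasi, A. How do you want your greedy: Simultaneous or repeated? arXiv:2009.13998, 2020.

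Fisher, M., Nemhauser, G., and Wolsey, L. An analysis of approximations for maximizing submodular set functions—II. *Mathematical Programming Study*, 8:73–87, 1978.

Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

Gupta, A., Roth, A., Schoenebeck, G., and Talwar, K. Constrained non-monotone submodular maximization: Offline and secretary algorithms. In *WINE*, pp. 246–257, 2010.

Han, K., Cao, Z., Cui, S., and Wu, B. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In *NeurIPS*, 2020.

Han, K., Cui, S., Zhu, T., Tang, J., Wu, B., and Huang, H. The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116, 2021.

Jenkyns, T. A. The efficacy of the "greedy" algorithm. In *Proceedings of the 7th Southeastern Conference on Combinatorics, Graph Theory and Computing*, pp. 341–350, 1976.

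Korte, B. and Hausmann, D. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2:65–74, 1978.

Tang, S. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. arXiv:2104.04853, 2021.

## A. Missing Proofs from Section 4

### A.1. Proof of Lemma 1

*Proof.* Let $S$ be the final value of $S_i$. For $\tau>0$, put

$$H=\{u\in\mathcal N:\delta(u)>\tau\},\qquad P=\{u\in O\setminus S:f(u\mid S)>\tau\}.$$

Pause the run, between steps, as soon as no available pair has gain above $\tau$. This happens at termination at the latest. Elements considered earlier have $\delta>\tau$, and by (M) all others have $\delta\le\tau$. So at the pause, $U=H$ and $S_i=S\cap H$.

Let $u\in P\setminus H$. By (M), the pair $(u,i)$ has gain above $\tau$ at the pause, so it is unavailable. As $u\notin U$, the set $(S\cap H)\cup\{u\}$ is not independent. Thus $S\cap H$ is a base of $(S\cap H)\cup(P\setminus H)$. This union contains the disjoint subsets $P\setminus H$ and $O\cap S\cap H$ of the independent set $O$, so Definition 1 gives

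$$|P\setminus H|+|O\cap S\cap H|\le k\,|S\cap H|.$$

Since $P\cap H\subseteq(O\setminus S)\cap H$, we obtain

$$|P|\le k\,|S\cap H|-|O\cap S\cap H|+|(O\setminus S)\cap H|.\tag{8}$$

Now integrate over $\tau>0$. The left side becomes $\sum_{u\in O\setminus S}\max\{f(u\mid S),0\}$. On the right side, $\int_0^\infty|X\cap H|\,d\tau=\delta(X)$ for every set $X$. This proves (4). ∎

### A.2. Proof of Lemma 2

We use the standard sampling lemma, and include its proof for completeness.

**Lemma 3** (Buchbinder et al., 2014). *Let $g:2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, and let $Y$ be a random set with $\Pr[u\in Y]\le q$ for every $u$. Then $\mathbb E[g(Y)]\ge(1-q)g(\emptyset)$.*

*Proof.* List the elements as $v_1,\dots,v_n$ so that $q_j=\Pr[v_j\in Y]$ is non-increasing. Put $V_j=\{v_1,\dots,v_j\}$, $q_0=1$ and $q_{n+1}=0$. Submodularity gives $g(Y)\ge g(\emptyset)+\sum_{j:v_j\in Y}g(v_j\mid V_{j-1})$. Hence

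$$\mathbb E[g(Y)]\ge g(\emptyset)+\sum_{j=1}^nq_j\big(g(V_j)-g(V_{j-1})\big)=\sum_{j=0}^n(q_j-q_{j+1})\,g(V_j)\ge(1-q)\,g(\emptyset).\qquad∎$$

*Proof of Lemma 2.* Condition on the run up to the point where a pair $(u,i)$ has been chosen but its coin has not been tossed. This fixes $\delta(u)$. We have $u\in S$ exactly when the coin succeeds and $J=i$, which has probability $q$. An element that is never considered has $\delta(u)=0$ and is not in $S$. Therefore, for every $u$,

$$\mathbb E[\delta(u)\,\mathbf 1\{u\in S\}]=q\,\mathbb E[\delta(u)]\qquad\text{and}\qquad\Pr[u\in S]\le q.$$

Summing the equality over $u\in O$ gives $\mathbb E[\delta(O\cap S)]=q\,\mathbb E[\delta(O)]$, which is (5). The inequality and Lemma 3, applied to $g(X)=f(O\cup X)$, give (6). ∎

### A.3. Proof of Theorem 2

We first specify the algorithm. Let $\{u^*\}$ be a best independent singleton, and let $M=f(u^*\mid\emptyset)$. If there is no such singleton or $M\le0$, return $\emptyset$, which is optimal by (2). Otherwise find a base $B$ of $\mathcal N$ in one scan, so that $1\le|B|\le r\le k|B|$. Set

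$$\alpha=1+\frac\epsilon2,\qquad\eta=\frac{\epsilon M}{2|B|}.$$

Start with $S_1,\dots,S_\ell,U$ empty. For $\theta=M/\alpha,M/\alpha^2,\dots$, ending with the first value that is at most $\eta$, scan all pairs once. Whenever the scanned pair is available and has gain at least $\theta$, apply Line 3 of Algorithm 1 to it. Return the best set $S^*$ among $S_1,\dots,S_\ell,\{u^*\}$.

*Proof.* There are $\mathcal O(\frac1\epsilon\log\frac r\epsilon)$ scans, each using $\mathcal O(\ell n)$ queries.

Define $\delta$, $q\le1/2$ and $S=S_J$ as in Section 4. By (M), all available gains are below $\theta$ after the scan with threshold $\theta$. Hence they are at most $\alpha\theta$ throughout that scan (for the first scan, by the choice of $M$). So (3) is replaced by $\delta(S)\le\alpha f(S)$.

At termination all available gains are below $\eta$. Thus the pause in Appendix A.1 exists, and (8) holds, for every $\tau\ge\eta$. For $\tau<\eta$, the left side of (8) is at most $r$ and the right side is non-negative. So (4) holds with the extra term $r\eta$ on the right, and

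$$r\eta\le\frac{k\epsilon}2M\le\frac{k\epsilon}2f(S^*).$$

Lemma 2 and its proof are unchanged. The calculation (7) now gives

$$(1-q)f(O)\le\Big[1+\alpha\Big(k+\frac1q-2\Big)+\frac{k\epsilon}2\Big]\mathbb E[f(S^*)]\le(1+\epsilon)\Big(k+\frac1q-1\Big)\mathbb E[f(S^*)].$$

The first two settings in the discussion of Theorem 1 give the two claims. ∎

## B. Missing Proofs from Section 5

### B.1. Proof of Theorem 3

*Proof.* Run $\pi_{\mathcal A}$, obtaining a set $S$ and an observation $\psi$. Then run $\pi_{\rm opt}$ from scratch on the same realization, obtaining a set $O$.

First condition on $\Phi$ and on any internal randomness of $\pi_{\rm opt}$. Then $O$ is a fixed independent set, and the coins of $\pi_{\mathcal A}$ keep their distribution. The only property of the gains used in Appendix A.1 is (M), so (4) holds with $\Delta(u\mid\psi)$ in place of $f(u\mid S)$. Lemma 2 holds with $q=p$ and the submodular function $f(\cdot,\Phi)$. Removing the conditioning, we get

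$$\mathbb E\Big[\sum_{u\in O\setminus S}\Delta(u\mid\psi)\Big]\le\Big(k+\max\Big\{0,\frac1p-2\Big\}\Big)\mathbb E[\delta(S)],\tag{9}$$

$$\mathbb E[f(O\cup S,\Phi)]\ge(1-p)\,f_{\rm avg}(\pi_{\rm opt}).\tag{10}$$

It remains to replace (2) and (3). Suppose the combined run has decided to select a new element $u$, and its observations so far are $\psi'$. Its decisions depend only on its observations and on coins independent of $\Phi$. Given its history, $\Phi$ therefore follows the prior conditioned on $\psi'$, and the expected increase in utility is $\Delta(u\mid\psi')$.

During $\pi_{\mathcal A}$ this quantity is $\delta(u)$. Summing over the selections gives

$$\mathbb E[\delta(S)]=f_{\rm avg}(\pi_{\mathcal A})-\mathbb E[f(\emptyset,\Phi)]\le f_{\rm avg}(\pi_{\mathcal A}).\tag{11}$$

During $\pi_{\rm opt}$ it is at most $\Delta(u\mid\psi)$, because $\psi'$ extends $\psi$. Summing again gives

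$$\mathbb E[f(O\cup S,\Phi)]\le f_{\rm avg}(\pi_{\mathcal A})+\mathbb E\Big[\sum_{u\in O\setminus S}\Delta(u\mid\psi)\Big].\tag{12}$$

Applying (10), (12), (9) and (11) in this order proves the theorem. ∎
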